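\documentclass{elsart}
\usepackage{amssymb,amsmath,stmaryrd}

\newcommand{\svee}{\varovee}
\newcommand{\swedge}{\varowedge}
\def\1{\mathbf{1}}
\def\0{\mathbb{O}}

\begin{document}
\begin{frontmatter}

\title{M\"obius inversion on symmetric ordered structures and the choice of a
computation rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The symmetric maximum is not associative, so the equation which defines the
ordinal M\"obius transform of a function on a poset depends on a computation
rule. Grabisch treated functions with isotone absolute value, for the rules
between the splitting rule and the weak rule. We consider arbitrary functions
and classify the rules. The splitting rule is the only one for which, on every
finite poset with a least element, a M\"obius inversion formula solves every
solvable equation. We determine these formulas, the solvable equations and
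their solutions. We also find all rules for which forward substitution
succeeds. Among the uncountably many well-formed rules of Couceiro and
Grabisch, seven admit an explicit solution whenever a solution exists,
computable in quadratic time on finite posets. For each other well-formed rule,
solvability is NP-complete on every sufficiently large finite scale. For the
weak and strong rules, this holds even for set functions given by their full
table.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $L$ be the ordered set obtained by gluing a bounded chain $L^+$ to its
mirror image at the least element $\0$. In qualitative decision making, the
elements of $L$ grade gains and losses. Addition is replaced by the
\emph{symmetric maximum} $\svee$, which returns the argument of larger absolute
value, and $\0$ for opposite arguments. This operation is not associative, so a
finite sum has a value only after a \emph{computation rule} $R$ has been
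chosen. Given a poset $X$ and $g:X\longrightarrow L$, Grabisch \cite{gra04}
introduced the equation
\begin{equation}
\label{eq:main}
g(x)=R\big((f(y))_{y\leq x}\big),\quad\forall x\in X,
\end{equation}
whose solutions $f$ serve as ordinal M\"obius transforms of $g$. Our aim is to
find the rules for which this equation can be inverted, without any
monotonicity assumption on $g$.

\bigskip

The classical equation $g(x)=\sum_{y\leq x}f(y)$ is solved either by
convolution with the M\"obius function \cite{rot64} or by forward substitution.
In the ordinal setting, the transform of a capacity goes back to Marichal,
Mesiar and Grabisch (see the references in \cite{gra04}). The closest earlier
result is the main theorem of \cite[Section 5.2]{gra04}. It solves
(\ref{eq:main}) by an ordinal convolution when $|g|$ is isotone and $R$ lies
between the splitting rule and the weak rule. It adds that the canonical
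convolution fails in general for the rules above the weak rule, up to the strong
rule. The first assertion needs an extra condition on signs, which we supply in
Corollary~\ref{cor:iso}. In \cite{gra03}, the existence problem is described as
difficult and only partly solved.

Couceiro and Grabisch \cite{cogr13} later gave a formal theory of computation
rules. They defined the class of \emph{well-formed} rules, which contains the
rules just named, and showed that it is uncountable. They have also studied
rules in connection with means and with monotonicity \cite{cogr17,cogr21}. We
know of no further progress on (\ref{eq:main}).

\bigskip

Equation (\ref{eq:main}) may have no solution, so the most that can be asked of
a method is that it finds a solution whenever there is one. With this
requirement, we obtain the following (Theorem~\ref{th:main}).
\begin{enumerate}
\item Among all rules, convolution succeeds for the splitting rule and for no
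other.
\item Among all rules, forward substitution succeeds exactly for those which
act, at each level of the scale, as the splitting, the optimistic or the
pessimistic rule.
\item Among well-formed rules, seven can be inverted explicitly. For all others,
deciding solvability is NP-complete once the finite scale is large enough.
\end{enumerate}
Thus the failure observed in \cite{gra04} for the strong rule cannot be repaired
by another convolution, nor by any polynomial algorithm unless
$\mathrm{P}=\mathrm{NP}$. The same holds for the weak rule when $|g|$ is not
required to be isotone.

\bigskip

Section~\ref{sec:prel} fixes notation and Section~\ref{sec:rules} presents the
rules. Section~\ref{sec:mob} states the main theorem and proves its positive
parts; the negative parts are proved in the Appendix. Section~\ref{sec:set}
deals with set functions, and Section~\ref{sec:persp} gives an application and
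two open questions.

\section{Preliminaries}
\label{sec:prel}
Let $L^+$ be a chain with least element $\0$ and greatest element $\1\neq\0$.
The \emph{scale} $L$ consists of the elements $a$ and $-a$ for $a\in L^+$, with
$-\0=\0$, ordered so that $a\mapsto -a$ is an order-reversing involution. We put
$|a|:=\max(a,-a)$. As in \cite{gra04}, $a\svee b$ is $\0$ if $b=-a$, and
otherwise the argument of larger absolute value. The \emph{symmetric minimum}
$a\swedge b$ has absolute value $\min(|a|,|b|)$ and follows the sign rule of a
product. For $\varepsilon=-1,0,1$, the notation $\varepsilon a$ means $-a,\0,a$.
Finite scales are written $L_k:=\{-k,\ldots,k\}$.

A \emph{sequence} is a finite family of elements of $L$. As in \cite{cogr13},
the order of the terms and the terms equal to $\0$ are disregarded.
Concatenation is written with commas, and $-\sigma$ is the sequence of the
opposites of the terms of $\sigma$. The \emph{levels} of $\sigma$ are the
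absolute values of its nonzero terms, and its \emph{norm} $\|\sigma\|$ is the
largest level ($\0$ if there is none). We call $\sigma$ \emph{critical} if
$\|\sigma\|>\0$ and both $\|\sigma\|$ and $-\|\sigma\|$ occur in it.

All posets $X$ are locally finite and have a least element $\bot$. We write
$y\prec x$ if $x$ covers $y$. For $f:X\longrightarrow L$, we put
$f_{\leq x}:=(f(y))_{y\leq x}$ and $f_{<x}:=(f(y))_{y<x}$.

Lastly, we use two NP-complete problems \cite{sch78}, \cite[problems SP4 and
LO4]{gajo79}. In both, the input is a hypergraph whose edges have 2 or 3
vertices, and the question is whether a suitable assignment of 0 and 1 to the
vertices exists. In \textsc{Split}, each edge must receive both values. In
\textsc{Exact}, each edge must contain exactly one vertex of value 1.

\section{Computation rules}
\label{sec:rules}
A \emph{computation rule} is a map $R$ which assigns to each sequence the result
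of combining its terms by $\svee$, in some order and with some bracketing. The
empty sequence has value $\0$. In \cite{gra04}, a rule is described by the terms
it deletes; only the resulting value matters here.

\begin{lem}
\label{lem:rule}
Let $R$ be a rule and $\sigma$ a nonempty sequence.
\begin{itemize}
\item[(i)] $R(\sigma)$ is $\0$ or a term of $\sigma$.
\item[(ii)] If $\sigma$ is not critical, $R(\sigma)$ is its term of largest
absolute value.
\item[(iii)] If $\sigma$ is critical and $|R(\sigma)|=\|\sigma\|$, then
$R(\sigma)$ occurs at least twice in $\sigma$.
\end{itemize}
\end{lem}
\begin{pf}
(i) and (ii) follow by induction on the bracketing. For (iii), suppose that
$c:=R(\sigma)$ occurs once. By (i), every subexpression containing this
occurrence must have value $c$. But by (ii), the smallest of them which also
contains a term $-c$ has value $c\svee(-c)=\0$.
\qed
\end{pf}

By (ii), a rule is determined by its values on critical sequences. The
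\emph{splitting rule} gives them all the value $\0$. More generally, for a map
$\varepsilon:L^+\setminus\{\0\}\longrightarrow\{-1,0,1\}$ and a critical
sequence $\sigma$ of norm $a$, we put
\[
R_\varepsilon(\sigma):=\begin{cases}
\varepsilon(a)a, & \text{if $\varepsilon(a)\neq0$ and $\varepsilon(a)a$ occurs at
least twice in $\sigma$,}\\
\0, & \text{otherwise.}
\end{cases}
\]
The constant maps $-1,0,1$ give the pessimistic, splitting and optimistic rules,
in the form they have in \cite{cogr13}.

For constants $\varepsilon,\eta\in\{-1,0,1\}$, we define $R_{\varepsilon,\eta}$
like $R_\varepsilon$, except in the case ``otherwise''. There, the value is the
largest term in $]\0,a[$ if $\eta=1$, and the smallest term in $]-a,\0[$ if
$\eta=-1$. It is $\0$ if $\eta=0$ or if there is no such term.

\bigskip

We now recall the well-formed rules of \cite{cogr13}. Five operations are
defined on sequences. They leave non critical sequences unchanged. On a critical
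sequence of norm $a$, with second largest level $b$, they act as follows:
\begin{itemize}
\item $\rho_1$ deletes all occurrences of $a$ but one, and $\rho_2$ does the same
for $-a$;
\item $\rho_3$ deletes as many pairs $(a,-a)$ as possible;
\item $\rho_4$ deletes all occurrences of $b$, and $\rho_5$ all occurrences of
$-b$ (they do nothing if $a$ is the only level).
\end{itemize}
Words in these letters may be infinite and are read from left to right; $w^*$
stands for $www\cdots$. A word is \emph{well-formed} if it makes every sequence
of integers non critical. It then defines a computation rule on every scale
\cite[Theorem 7]{cogr13}. Words giving the same values on all sequences of
integers are identified. The \emph{weak rule} is $(\rho_1\rho_2\rho_3)^*$ and the
\emph{strong rule} is $\rho_3^*$.

By \cite[Lemma 9]{cogr13}, every well-formed rule can be written as
\begin{equation}
\label{eq:fact}
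T_1T_2\cdots,\qquad T_i=\omega_i\rho_1^{a_i}\rho_2^{b_i}\rho_3,
\end{equation}
where $a_i,b_i\in\{0,1\}$ and $\omega_i$ is a possibly empty or infinite word in
$\rho_4,\rho_5$. Appending $\rho_3^*$ if needed, we assume that there are
infinitely many factors. A \emph{run} of $\omega_i$ is a maximal block of equal
letters. An infinite run acts as $\rho_4^*$ or $\rho_5^*$, and a word with
infinitely many runs acts as $(\rho_4\rho_5)^*$.

The nine rules $R_{\varepsilon,\eta}$ are well-formed. Indeed, $\rho_5^*$ deletes
negative terms until the second level carries only positive terms or no second
level is left, $\rho_4^*$ acts symmetrically, and $(\rho_4\rho_5)^*$ deletes all
levels but the first. So (\ref{eq:fact}) equals $R_{\varepsilon,\eta}$ as soon as
$T_1$ consists of $\rho_4^*$, $(\rho_4\rho_5)^*$ or $\rho_5^*$ (for
$\eta=-1,0,1$), followed by $\rho_1\rho_3$, $\rho_1\rho_2\rho_3$ or
$\rho_2\rho_3$ (for $\varepsilon=-1,0,1$).

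\section{The ordinal M\"obius transform}
\label{sec:mob}
\subsection{Basic facts and main result}
We say that $g$ is \emph{solvable} if (\ref{eq:main}) has a solution, and we put
\[
M(x):=\max_{y\leq x}|g(y)|.
\]
\begin{lem}
\label{lem:norm}
For any rule, if $f$ satisfies (\ref{eq:main}) on $[\bot,x]$, then
$\|f_{\leq x}\|=M(x)$.
\end{lem}
\begin{pf}
Lemma~\ref{lem:rule} (i) gives $M(x)\leq\|f_{\leq x}\|$. If $y\leq x$ is minimal
with $|f(y)|=\|f_{\leq x}\|$, then $g(y)=f(y)$ by Lemma~\ref{lem:rule} (ii).
\qed
\end{pf}
In particular, a solution vanishes where $M$ does, and equals $g(x)$ at any $x$
such that $|g(x)|>|g(y)|$ for all $y<x$. Also, the solvability of an $L_k$-valued
function does not change when $k$ is increased. We often use these facts and
Lemma~\ref{lem:rule} without mention.

The two classical methods have the following counterparts. For an $L$-valued
function $\mu$ on the pairs $u\leq x$, the convolution of \cite{gra04} is
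\[
(g\circledast\mu)(x):=R\big((g(u)\swedge\mu(u,x))_{u\leq x}\big).
\]
\emph{Forward substitution} defines a function $h$ recursively by
\begin{equation}
\label{eq:subst}
h(x):=g(x)\svee\big(-R(h_{<x})\big).
\end{equation}
Clearly $|g\circledast\mu|\leq M$ and $|h|\leq M$.

\begin{defn}
A function $\mu$ is an \emph{inverting kernel} for $R$ on $X$ if
$g\circledast\mu$ is a solution for every solvable $g$. The rule $R$ \emph{has an
inversion formula} if it has an inverting kernel on every finite $X$. It is
\emph{invertible by substitution} if $h$ is a solution for every finite $X$ and
every solvable $g$.
\end{defn}
The kernel may depend on $X$ in any way, and need not be an inverse of the
Riemann function. Our main result is the following.

\begin{thm}
\label{th:main}
\begin{itemize}
\item[(i)] On any scale, a computation rule has an inversion formula if and only
if it is the splitting rule.
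\item[(ii)] On any scale, a computation rule is invertible by substitution if and
only if it is $R_\varepsilon$ for some map
$\varepsilon:L^+\setminus\{\0\}\longrightarrow\{-1,0,1\}$.
\item[(iii)] Let $R$ be well-formed, and consider the problem of deciding whether
a given function $g$ on a given finite poset $X$ is solvable. If $R$ is one of
the seven rules $R_{\varepsilon,\eta}$ with $\varepsilon\eta\geq0$, then on any
scale $O(|X|^2)$ comparisons suffice to decide it and to find a solution.
Otherwise, the problem is NP-complete on $L_k$ for all $k\geq k_0$, where $k_0$
depends on $R$.
\end{itemize}
\end{thm}
The positive assertions follow from Theorems~\ref{th:split}, \ref{th:subst} and
\ref{th:seven}, which hold for infinite $X$ too. For the negative ones, see the
Appendix.

\subsection{The splitting rule}
\begin{lem}
\label{lem:kernel}
For any rule, an inverting kernel satisfies
\begin{equation}
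\label{eq:cover}
\mu(x,x)=\1\text{ for all }x,\qquad \mu(y,x)=-\1\text{ for all }y\prec x.
\end{equation}
\end{lem}
\begin{pf}
Let $g$ be defined by (\ref{eq:main}) from the function equal to $\1$ at $x$ and
to $\0$ elsewhere. Every solution equals $\1$ at $x$, and
$(g\circledast\mu)(x)=\mu(x,x)$. Now start from the function equal to $\1$ at
$y$, to $-\1$ at $x$ and to $\0$ elsewhere. On $[\bot,x]$, $g$ equals $\1$ at $y$
and $\0$ elsewhere. Every solution equals $\1$ at $y$ and vanishes on
$[\bot,x]\setminus\{y,x\}$, hence equals $-\1$ at $x$. Moreover
$(g\circledast\mu)(x)=\mu(y,x)$.
\qed
\end{pf}

Condition (\ref{eq:crit}) below strengthens the necessary condition given in
\cite[Section 5.2]{gra04}.

\begin{thm}
\label{th:split}
Let $R$ be the splitting rule.
\begin{itemize}
\item[(i)] A function $g$ is solvable if and only if, for all $y\leq x$,
\begin{equation}
\label{eq:crit}
\0<|g(x)|\leq M(y)\ \text{ implies }\ g(y)=g(x).
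\end{equation}
\item[(ii)] A function $\mu$ is an inverting kernel if and only if it satisfies
(\ref{eq:cover}) and $\mu(u,x)\leq\0$ for all $u<x$.
\end{itemize}
\end{thm}
\begin{pf}
Let $f$ be a solution and $c:=g(x)\neq\0$. Then $f_{\leq x}$ has norm $|c|$ and
does not contain $-c$. If $y\leq x$ and $M(y)\geq|c|$, the same holds for
$f_{\leq y}$ by Lemma~\ref{lem:norm}, so $g(y)=c$. Hence (\ref{eq:crit}) is
necessary.

Now let $g$ satisfy (\ref{eq:crit}), let $\mu$ satisfy the conditions in (ii),
and put $m:=g\circledast\mu$. We prove $R(m_{\leq x})=g(x)$ by induction on $x$.
We may assume $a:=M(x)>\0$.

\emph{Case $c:=g(x)\neq\0$.} By (\ref{eq:crit}), $g$ equals $c$ on
$Y:=\{y\leq x\mid M(y)=a\}$. Since $|g|$ takes the value $a$ on $Y$, we have
$|c|=a$. If $y$ is minimal in $Y$, then $m(y)=c$. Any other $y\in Y$ covers an
element of $Y$. The sequence defining $m(y)$ then contains $c$ and $-c$ and is
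critical, so $|m(y)|<a$. On $[\bot,x]\setminus Y$ we have $|m|\leq M<a$. Hence
$R(m_{\leq x})=c$.

\emph{Case $g(x)=\0$.} By induction, $m_{<x}$ contains some $c$ with $|c|=a$. If
it contains $-c$ too, we are done. If not, induction and Lemma~\ref{lem:norm}
give $g(y)=c$ for all $y<x$ with $M(y)=a$. One such $y$ is covered by $x$. Since
$\mu\leq\0$ off the diagonal, the sequence defining $m(x)$ contains $-c$ and does
not contain $c$. So $m(x)=-c$ and $R(m_{\leq x})=\0$.

This proves (i) and the sufficiency in (ii). Lastly, let $\mu$ be an inverting
kernel. It satisfies (\ref{eq:cover}). Suppose that $a:=\mu(u,x)>\0$ for some
$u<x$, and define $g$ from the function equal to $a$ at $u$, to $-a$ at $x$ and
to $\0$ elsewhere. On $[\bot,x]$, $g$ equals $a$ on $[u,x[$ and $\0$ elsewhere. A
solution equals $a$ at $u$ and cannot take the value $-a$ strictly below $x$, so
it equals $-a$ at $x$. But the sequence defining $(g\circledast\mu)(x)$ contains
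$a$, coming from $u$, and $-a$, coming from a lower cover of $x$ in $[u,x[$. Its
value is $\0$, a contradiction.
\qed
\end{pf}

The \emph{canonical M\"obius function} of \cite{gra04} is given by
(\ref{eq:cover}) and vanishes elsewhere. For the splitting rule, it therefore
yields a solution whenever there is one.

\subsection{Forward substitution}
Let $f$ be a solution for the rule $R_\varepsilon$, and let $a:=M(x)>\0$. We call
$x$ \emph{saturated} if $\varepsilon(a)\neq0$ and $\varepsilon(a)a$ occurs at
least twice in $f_{\leq x}$. We call $x$ \emph{initial} if $|f(x)|=a$ and $f(x)$
does not occur in $f_{<x}$.

\begin{thm}
\label{th:subst}
Let $R=R_\varepsilon$ and let $f$ be a solution. Then $h$ is a solution.
Moreover, for $a:=M(x)>\0$:
\begin{itemize}
\item[(i)] if $x$ is not saturated, then $h(x)=f(x)$ if $x$ is initial, and
$h(x)=\0$ otherwise;
\item[(ii)] if $x$ is saturated, then $h(x)$ is $\0$ or $\varepsilon(a)a$.
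\end{itemize}
\end{thm}
\begin{pf}
We prove (i), (ii) and $R(h_{\leq x})=g(x)$ together by induction on $x$. The
case $M(x)=\0$ is trivial.

Suppose that $x$ is not saturated. Then no $y\leq x$ with $M(y)=a$ is saturated.
By induction, $h_{<x}$ contains the same elements of $\{a,-a\}$ as $f_{<x}$, with
no larger multiplicities. So on the sequences of norm $a$ considered below, $R$
agrees with the splitting rule. If $x$ is not initial, $h_{<x}$ and $f_{\leq x}$
contain the same elements of $\{a,-a\}$. Hence $R(h_{<x})=g(x)$ and $h(x)=\0$. If
$x$ is initial, $c:=f(x)$ does not occur in $h_{<x}$. Either $-c$ occurs there,
and then $R(h_{<x})=-c$ and $g(x)=\0$; or it does not, and then $|R(h_{<x})|<a$
and $g(x)=c$. Both cases give $h(x)=c$. Whether or not $x$ is initial,
$h_{\leq x}$ and $f_{\leq x}$ contain the same elements of $\{a,-a\}$, so
$R(h_{\leq x})=g(x)$.

Suppose that $x$ is saturated, so that $g(x)=c:=\varepsilon(a)a$. A minimal
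$y\leq x$ with $f(y)=c$ is initial, is not saturated, and differs from $x$. Hence
$c$ occurs in $h_{<x}$. If $R(h_{<x})=c$, then $h(x)=\0$. If not, then $h(x)=c$,
and $c$ occurs twice in $h_{\leq x}$. In both cases $R(h_{\leq x})=c$.
\qed
\end{pf}

In \cite{gra04}, the non negative solutions are shown to form an interval when
$g$ is non negative and isotone. For the splitting rule we can describe all
solutions, for any $g$.

\begin{cor}
Let $R$ be the splitting rule and $g$ be solvable. Then $f$ is a solution if and
only if $|f|\leq M$, $f(x)=h(x)$ whenever $h(x)\neq\0$, and $f(x)\neq-g(x)$
whenever $g(x)\neq\0$.
\end{cor}
\begin{pf}
The conditions are necessary by Lemma~\ref{lem:norm}, Theorem~\ref{th:subst} (i)
and the definition of the rule. Assume them. Then $f_{\leq x}$ has the same norm
as $h_{\leq x}$ and contains all its nonzero terms, which settles the case
$g(x)=\0$. If $g(x)=c\neq\0$, then $f_{\leq x}$ has norm $|c|$ and contains $c$.
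If $f(y)=-c$ for some $y\leq x$, then $M(y)\geq|c|$, so $g(y)=c$ by
(\ref{eq:crit}), against the last condition.
\qed
\end{pf}

\subsection{The seven rules}
For other rules, the value of a solution at $x$ may be dictated by the values of
$g$ above $x$.
\begin{exmp}
Take the weak rule and a chain with four elements. The only solution for
$g=(1,3,3,0)$ is $(1,3,-1,-3)$, and the only solution for $g=(1,3,3,2)$ is
$(1,3,2,-3)$.
\end{exmp}
When $R=R_{\varepsilon,\eta}$ with $\varepsilon\eta\geq0$, all such demands can be
met at once. Since $R_{\varepsilon,0}=R_\varepsilon$ and
$R_{-\varepsilon,-\eta}(\sigma)=-R_{\varepsilon,\eta}(-\sigma)$, it is enough to
treat $\eta=1$ and $\varepsilon\in\{0,1\}$. Put
\[
Z:=\{z\in X\mid |g(z)|<M(z)\}.
\]
Let $\hat g$ be equal to $\0$ on $Z$ and to $g$ elsewhere. It has the same
function $M$ as $g$. In this subsection, $h$ denotes the function
(\ref{eq:subst}) for $\hat g$ and the rule $R_\varepsilon$. Let $\ell(x)$ be the
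least element of $\{g(z)\mid z\in Z,\ z\geq x\}$, or $\0$ if there is no least
element. We define
\[
h^*(x):=\begin{cases}
\ell(x), & \text{if } h(x)=\0\text{ and }\0<\ell(x)<M(x),\\
h(x), & \text{otherwise.}
\end{cases}
\]

\begin{thm}
\label{th:seven}
Let $R=R_{\varepsilon,1}$ with $\varepsilon\in\{0,1\}$. If $g$ is solvable, then
$h^*$ is a solution.
\end{thm}
\begin{pf}
Let $f$ be a solution. By Lemma~\ref{lem:norm}, $f$ is also a solution for
$\hat g$ and $R_\varepsilon$, so Theorem~\ref{th:subst} applies to $f$ and $h$.
Moreover, for $z\in Z$,
\begin{equation}
\label{eq:second}
g(z)=\max\big(\{\0\}\cup\{f(y)\mid y\leq z,\ f(y)<M(z)\}\big).
\end{equation}
The sequences $h^*_{\leq x}$ and $h_{\leq x}$ have norm $M(x)$ and the same terms
of absolute value $M(x)$. So $h^*$ is a solution for $\hat g$ and
$R_\varepsilon$. Hence it satisfies (\ref{eq:main}) outside $Z$, and it remains
to prove (\ref{eq:second}) with $h^*$ in place of $f$.

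Let $z\in Z$ and $y\leq z$, with $\0<h^*(y)<M(z)$. If $h^*(y)=\ell(y)$, then
$h^*(y)\leq g(z)$ by definition. Otherwise $h^*(y)=h(y)$ occurs in $f_{\leq y}$
by Theorem~\ref{th:subst}, and $h^*(y)\leq g(z)$ by (\ref{eq:second}).

Now assume $b:=g(z)>\0$, and take $y\leq z$ minimal with $f(y)=b$. We show that
$h^*(y)=b$. Suppose that $y$ is saturated. Then $\varepsilon=1$ and $M(y)$ occurs
twice in $f_{\leq y}$, so $M(y)>b$ by minimality. If $M(y)=M(z)$, then
$g(z)=M(z)$, against $z\in Z$. If $M(y)<M(z)$, then (\ref{eq:second}) gives
$g(z)\geq M(y)>b$. Hence $y$ is not saturated. If $b=M(y)$, then $y$ is initial
and $h^*(y)=h(y)=b$. If $b<M(y)$, then $h(y)=\0$, and (\ref{eq:second}) gives
$g(z')\geq b$ for all $z'\in Z$ with $z'\geq y$. So $h^*(y)=\ell(y)=b$.
\qed
\end{pf}

Each $R_{\varepsilon,\eta}$ is evaluated with a linear number of comparisons. For
finite $X$, computing the candidate ($h$ if $\eta=0$, $h^*$ if $\eta=1$) and
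testing it in (\ref{eq:main}) thus takes $O(|X|^2)$ comparisons in $L$ and $X$.

\subsection{The case of isotone absolute values}
We return to the hypothesis of \cite{gra04}. On a chain with two elements, the
function $g=(\1,-\1)$ is not solvable for any rule, as observed there, although
$|g|$ is isotone. So the main theorem of that paper must exclude such changes of
sign. Part (i) below shows that nothing else has to be excluded. It covers all
rules between the splitting rule and the weak rule, since these delete all terms
of largest absolute value from a critical sequence.

\begin{cor}
\label{cor:iso}
Consider functions $g$ such that $|g|$ is isotone.
\begin{itemize}
\item[(i)] Suppose $|R(\sigma)|<\|\sigma\|$ for all critical $\sigma$. Then $g$
is solvable if and only if there are no $y<x$ with $g(y)=-g(x)\neq\0$. In this
case $g\circledast\mu$ is a solution for every $\mu$ satisfying
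(\ref{eq:cover}).
\item[(ii)] Suppose $R$ is well-formed. If $T_1$ contains $\rho_1$ or $\rho_2$,
then $g$ is solvable if and only if $g$ itself is a solution. Otherwise,
solvability on finite posets is NP-complete, already on $L_1$.
\end{itemize}
\end{cor}
\begin{pf}
Here $M=|g|$.

(i) If $f$ is a solution for $R$ or for the splitting rule, no $f_{\leq x}$ is
critical, by Lemma~\ref{lem:norm}. So the two rules have the same solutions, and
(\ref{eq:crit}) reduces to the stated condition. For the last assertion, only the
case $g(x)\neq\0$ of the proof of Theorem~\ref{th:split} is needed. It uses only
(\ref{eq:crit}), (\ref{eq:cover}) and our hypothesis on $R$.

(ii) The second assertion is proved in Case 1 of Appendix~\ref{app:hard}. For the
first, assume by symmetry that $T_1$ contains $\rho_2$. Then no critical sequence
of norm $a$ has value $-a$. Let $f$ be a solution and $a:=|g(x)|>\0$. If
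$g(x)=-a$, then $a$ does not occur in $f_{\leq x}$, hence not in $g_{\leq x}$,
and $R(g_{\leq x})=-a$. Let $g(x)=a$. We may assume that $-a$ occurs in
$g_{\leq x}$, hence in $f_{\leq x}$. Then $T_1$ does not contain $\rho_1$, and
$f$ equals $a$ at two points of $[\bot,x]$. At these points $|g|=a$, and
$g\neq-a$ by the first case. So $a$ occurs twice in $g_{\leq x}$, and
$R(g_{\leq x})=a$.
\qed
\end{pf}

\section{The ordinal M\"obius transform of set functions}
\label{sec:set}
Let $X=2^N$ with $N$ finite, as in decision making. By Theorem~\ref{th:split},
for the splitting rule every solvable set function $g$, monotone or not, has the
transform
\[
m(A)=R\big(g(A),(-g(A\setminus\{i\}))_{i\in A}\big),\quad A\subseteq N.
\]
The alternating signs $(-1)^{|A\setminus B|}$ of the classical formula can be
used for capacities \cite[Section 6]{gra04}. By Theorem~\ref{th:split} (ii), they
do not give an inverting kernel when $|N|\geq2$.

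For the weak and strong rules, the Boolean structure does not make the problem
easier, although the input now has $2^{|N|}$ entries. To show this we encode a
hypergraph in a cube of logarithmic dimension, as is done in hardness proofs for
truth tables (see \cite{ahmps08}).

\begin{lem}
\label{lem:cube}
Let $H$ be a hypergraph of size $s$ whose edges have 2 or 3 vertices. One can
construct in polynomial time a set $N_0$ with $O(\log s)$ elements, an integer
$r$, and families $\mathcal V$ of $r$-subsets and $\mathcal E$ of
$(r+1)$-subsets of $N_0$, with the following property. The sets
$\{V\in\mathcal V\mid V\subset E\}$, $E\in\mathcal E$, have 2 or 3 elements, and
form a hypergraph with the same answers as $H$ to \textsc{Split} and to
\textsc{Exact}.
\end{lem}
\begin{pf}
In both problems, an edge of size 2 says that its vertices have different values.
Replace each vertex by a path of five vertices, coloured $1,3,2,1,3$. The first,
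third and fifth vertices must have the same value, and serve as copies of the old
vertex in the three colours. Attach each old edge to copies of different colours.
We may thus assume that no edge of $H$ has two vertices of the same colour.

Give the vertices $i$ and edges $S$ distinct codes $c_i,c_S\in\{0,1\}^d$ of even
weight, with $d=O(\log s)$. In the cube $\{0,1\}^{2d+1}$, put
\[
P_i:=\{(c_i,y,0)\mid y\in\{0,1\}^d\}\cup
\{(x,c_S,1)\mid x\in\{0,1\}^d,\ S\ni i\}.
\]
Each $P_i$ induces a connected subgraph of the cube. If $i\neq i'$ have the same
colour, then $P_i\cap P_{i'}=\emptyset$. The point $q_S:=(0,c_S,1)$ has odd
weight, and lies in $P_i$ exactly when $i\in S$.

We define a new hypergraph. Its vertices are the pairs $(q,j)$, where $q\in P_i$
for some $i$ of colour $j$. For each $i$ of colour $j$, it has the edges
$\{(q,j),(q',j)\}$ with $q,q'$ adjacent in $P_i$. For each $S$, it has the edge
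made of all vertices of the form $(q_S,j)$. The edges of the first kind say
exactly that the value on $P_i$ is constant on points of odd weight and opposite
on the others. So both answers are preserved.

Take $N_0:=(\{1,\ldots,2d+1\}\times\{0,1\})\cup\{1,2,3\}$. Represent the vertex
$(q,j)$ by
\[
\{(n,q_n)\mid 1\leq n\leq 2d+1\}\cup(\{1,2,3\}\setminus\{j\}),
\]
and each edge by the union of the sets representing its vertices. These unions
have $2d+4$ elements, one more than the sets representing vertices, and each
contains only the sets of its own vertices.
\qed
\end{pf}

\begin{thm}
Deciding whether a set function $g:2^N\longrightarrow L_k$ with
$g(\emptyset)=0$, given by its full table, is solvable is NP-complete for the
strong rule if $k\geq3$, and for the weak rule if $k\geq5$.
\end{thm}
\begin{pf}
A solution can be checked in polynomial time. For hardness, apply
Lemma~\ref{lem:cube} and put $N:=N_0\cup\{e_0,\ldots,e_4\}$, with five new
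elements. For $A\subseteq N_0$, write $A^0:=A\cup\{e_1,\ldots,e_4\}$ and
$A^1:=A^0\cup\{e_0\}$. Fix an integer $b\geq1$ and numbers
$\beta_{E,j}\in L_b$, to be specified. For $V\in\mathcal V$, $E\in\mathcal E$ and
$1\leq j\leq4$, set
\begin{gather*}
g(V^0)=g(V^1)=b,\qquad g(E^0)=b+1,\\
g(E^1)=0,\qquad g(E^1\setminus\{e_j\})=\beta_{E,j}.
\end{gather*}
Let $\mathcal C$ be the family of these sets, and $\mathcal D$ the family of all
their subsets. Put $g=0$ on $\mathcal D\setminus\mathcal C$ and $g=b+2$ outside
$\mathcal D$. The table of $g$ has polynomial size.

Strict inclusions between members of $\mathcal C$ are coverings in $2^N$, except
for $V^0\subset E^1$ with $V\subset E$, where the intermediate sets are $V^1$ and
$E^0$. So no member of $\mathcal D\setminus\mathcal C$ contains a member of
$\mathcal C$, and a solution $f$ vanishes on $\mathcal D\setminus\mathcal C$. It
must equal $g$ on the sets $V^0$, $E^0$ and $E^1\setminus\{e_j\}$. Moreover
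$t_V:=f(V^1)$ satisfies $-b<t_V\leq b$, and $f(E^1)=-b-1$ because the sequence at
$E^1$ must be critical. For such an $f$, the only equations left on $\mathcal D$
are
\begin{equation}
\label{eq:edge}
R\big(b+1,-b-1,\beta_{E,1},\ldots,\beta_{E,4},(b,t_V)_{V\subset E}\big)=0,
\quad E\in\mathcal E.
\end{equation}
The equations outside $\mathcal D$ are satisfied by putting $f=b+2$ there.

For the strong rule, take $b=1$, so that $t_V\in\{0,1\}$. If $E$ contains $n$
members of $\mathcal V$, let $n+1$ of the $\beta_{E,j}$ be $-1$ and the rest $0$.
Then (\ref{eq:edge}) reads $\sum_{V\subset E}t_V=1$, which is \textsc{Exact}.

For the weak rule, take $b=3$ and $(\beta_{E,j})_j=(-3,-2,-1,0)$. Then
(\ref{eq:edge}) says that both 1 and 2 occur among the $t_V$, $V\subset E$. This
system is solvable exactly when the answer to \textsc{Split} is yes.
\qed
\end{pf}

\section{Applications and perspectives}
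\label{sec:persp}
The study of fuzzy relation equations over $(L,\svee,\swedge)$ was proposed in
\cite[Section 7]{gra04}. Equation (\ref{eq:main}) is the special case in which the
given relation is a partial order. By Theorem~\ref{th:main}, for every
well-formed rule other than the seven, these equations are NP-hard on
sufficiently large finite scales, even when the matrix is triangular with entries
$\0$ and $\1$.

We leave two questions open. Parts (i) and (ii) of Theorem~\ref{th:main} concern
all rules, while (iii) concerns well-formed ones, and we have not classified the
complexity for the others. Also, on Boolean lattices we have proved hardness only
for the weak and strong rules, and we do not know whether the whole of (iii)
holds there.

\appendix

\section{Proof of necessity in Theorem \ref{th:main} (i) and (ii)}
Suppose that $R$ has an inversion formula or is invertible by substitution. For a
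sequence $\beta$, let
\[
A(\beta):=\{R(\beta,t)\mid t\in L\}
\]
be the set of values which can be reached with one more term. It contains
$R(\beta)$. We begin with a lemma comparing these sets.

\begin{lem}
\label{lem:test}
Let $\gamma$ be a nonempty subsequence of $\beta$, and let $t\in L$ satisfy
$R(\gamma,t)=R(\gamma)$. Then $A(\beta,t)\subseteq A(\beta,s)$, where $s=\0$ in
the case of substitution, and $s=R(R(\gamma),-\gamma)$ in the case of an
inversion formula. In both cases $s=\0$ if $\gamma$ has a single term.
\end{lem}
\begin{pf}
Let $X$ consist of $\bot$, one atom for each term of $\beta$, an element $v$
covering the atoms of $\gamma$, and a further element $z$ above all others. Let
$f$ be $\0$ at $\bot$, $\beta$ on the atoms, $t$ at $v$, and arbitrary at $z$.
Define $g$ by (\ref{eq:main}). Then $g(v)=R(\gamma)$, and $g(z)$ is an arbitrary
element of $A(\beta,t)$. Every solution agrees with $f$ at $\bot$ and on the
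atoms. The solution given by the method equals $s$ at $v$, by (\ref{eq:subst}) or
by Lemma~\ref{lem:kernel}. Hence $g(z)\in A(\beta,s)$.
\qed
\end{pf}

\begin{lem}
\label{lem:three}
If $\sigma$ is critical and $c:=R(\sigma)\neq\0$, then $|c|=\|\sigma\|$ and
$R(c,c,-c)=c$.
\end{lem}
\begin{pf}
Let $a:=\|\sigma\|$. Each term $t$ of $\sigma$ satisfies $R(a,t)=a$ or
$R(-a,t)=-a$. Removing terms one at a time by Lemma~\ref{lem:test}, we get
$c\in A(\sigma)\subseteq A(a,-a)$. So $c=R(a,-a,t)$ for some $t$, and $t=c$ by
Lemma~\ref{lem:rule}. If $|c|<a$, then $c\in A(a,c)\subseteq A(a)$. This is
impossible, since $a\svee t'$ is $\0$ or has absolute value at least $a$, for
every $t'$.
\qed
\end{pf}

\begin{pf} (Th.~\ref{th:main} (ii))
Let $R$ be invertible by substitution, and let $c\neq\0$ satisfy $R(c,c,-c)=c$.
Then $R(c,c,t)=c$ whenever $|t|\leq|c|$. Let $\sigma$ have norm $|c|$ and contain
$c$ twice. Repeated use of Lemma~\ref{lem:test} with $\gamma=(c,c)$ gives
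$R(\sigma)\in A(c,c)$. The only element of $A(c,c)$ of absolute value at most
$|c|$ is $c$, so $R(\sigma)=c$.

Taking $\sigma=(c,c,-c,-c)$, we see that for each $a>\0$, at most one
$c\in\{a,-a\}$ satisfies $R(c,c,-c)=c$. Let $\varepsilon(a)$ be its sign, or 0 if
there is none. By the above and Lemma~\ref{lem:three}, $R=R_\varepsilon$.
\qed
\end{pf}

\begin{pf} (Th.~\ref{th:main} (i))
Suppose that $R$ has an inversion formula and is not the splitting rule. By
Lemma~\ref{lem:three}, $R(c,c,-c)=c$ for some $c\neq\0$.

Let $\mu$ be an inverting kernel on the Boolean lattice $\{\bot,y_1,y_2,z\}$, and
put $e:=c\swedge\mu(\bot,z)$. The function $g=(c,c,\0,c)$ has the solution
$(c,\0,-c,c)$, and by (\ref{eq:cover})
\[
g\circledast\mu=(c,\0,-c,R(c,-c,e)).
\]
By Lemma~\ref{lem:rule}, $R(c,-c,t)=c$ implies $t=c$. So the equation at $z$
gives $R(c,-c,e)=c$, and then $e=c$. Next, $g=(c,c,c,\0)$ has the solution
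$(c,\0,\0,-c)$, and $g\circledast\mu=(c,\0,\0,R(c,-c,-c))$. The equation at $z$
gives $R(c,-c,-c)=-c$.

We apply Lemma~\ref{lem:test} first with $\gamma=(c,c)$ and $t=\0$, so that
$s=-c$, and then with $\gamma=(c)$ and $t=c$. We obtain
\[
c\in A(c,c,-c)\subseteq A(c,c,-c,-c)\subseteq A(c,-c,-c).
\]
Thus $c=R(c,-c,-c,t)$ for some $t$, and $t=c$ by Lemma~\ref{lem:rule}. So
$R(c,c,-c,-c)=c$. The two identities used, $R(c,c,-c)=c$ and $R(c,-c,-c)=-c$, are
exchanged when $c$ is replaced by $-c$. Hence also $R(c,c,-c,-c)=-c$, a
contradiction.
\qed
\end{pf}

\section{Proof of NP-completeness in Theorem \ref{th:main} (iii)}
\label{app:hard}
Let $R$ be written as in (\ref{eq:fact}). On a fixed scale $L_k$, each factor
removes the largest level or leaves a non critical sequence, so only
$T_1,\ldots,T_k$ matter. Which terms $\omega_i$ deletes depends only on the set
of values present, and can be read from a finite table. So $R$ is computable in
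polynomial time, and solvability is in NP.

It remains to prove hardness on one scale $L_{k_0}$, since larger scales follow
by Lemma~\ref{lem:norm}. Exchanging $\rho_1$ with $\rho_2$ and $\rho_4$ with
$\rho_5$ turns $R$ into $\sigma\mapsto-R(-\sigma)$, which has the same
complexity. We refer to this as symmetry.

Put $\omega:=\omega_1$ and $R':=T_2T_3\cdots$. Consider a critical sequence of
norm $a$, and let $\lambda$ consist of its terms of absolute value less than $a$.
The word $\omega$ acts on $\lambda$ alone: $\rho_4$ deletes the positive terms,
and $\rho_5$ the negative terms, at the largest remaining level of $\lambda$. Let
$\omega(\lambda)$ be the result, and put
\[
Q(\lambda):=R'(\omega(\lambda)).
\]
If $T_1$ leaves a term $\pm a$, the value of the sequence is $\pm a$. Otherwise
it is $Q(\lambda)$. In particular, $R(a,-a,\lambda)=Q(\lambda)$.

\begin{lem}
\label{lem:csp}
Let $a\geq2$. Consider a finite system of equations of the form $Q(\beta,t_S)=c$
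in unknowns $t_i\in L_{a-1}$. Here $S$ is a nonempty set of indices,
$t_S:=(t_i)_{i\in S}$, and $c$ and the terms of $\beta$ are constants in
$L_{a-1}$. The solvability of such a system reduces in polynomial time to that of
(\ref{eq:main}) on $L_a$.
\end{lem}
\begin{pf}
Put $g(\bot)=0$. Take an atom $u$ and elements $v_i$ covering $u$, with
$g(u)=g(v_i)=a$. For each equation, add new atoms on which $g$ takes the values
$\beta$, and an element $z$ with $g(z)=c$ which covers these atoms and the $v_i$,
$i\in S$.

A solution of the system gives a solution $f$, with $f=g$ at $\bot$ and on the
atoms, $f(v_i)=t_i$ and $f(z)=-a$. Conversely, let $f$ be a solution. Then $f=g$
at $\bot$ and on the atoms, and $-a<f(v_i)\leq a$. Put $t_i:=f(v_i)$ if
$f(v_i)\neq a$, and $t_i:=0$ otherwise. Since $|c|<a$, the sequence $f_{\leq z}$
is critical, so $f(z)=-a$, and its value $c$ is $Q(\beta,t_S)$.
\qed
\end{pf}

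\begin{pf} (Th.~\ref{th:main} (iii))
We are given a hypergraph, with vertices $i$ and edges $S$.

\emph{Case 1: $T_1$ contains neither $\rho_1$ nor $\rho_2$.} On $L_1$, $R$ is the
sign of the ordinary sum. Put $g(\bot)=0$, and take atoms $u,w,w'$ on which $g$
is $1,-1,-1$. For each $i$, let $v_i$ cover $u$, with $g(v_i)=1$. For each $S$,
let $z_S$ and $z'_S$ both cover $w$, $w'$ and the $v_i$, $i\in S$, with
$g(z_S)=1$ and $g(z'_S)=-1$. Note that $|g|$ is isotone.

The equation at $v_i$ says that $f(v_i)\in\{0,1\}$. Let
$n:=\sum_{i\in S}f(v_i)$. The sum of $f$ strictly below $z_S$ or $z'_S$ is $n-1$.
So a suitable $f(z_S)$ exists if and only if $n\geq1$, and a suitable $f(z'_S)$
exists if and only if $n\leq1$. This is \textsc{Exact}.

\emph{Case 2: $\omega$ is empty.} Then $Q=R'$, and on $L_1$ this rule is
determined by $T_2$. We use Lemma~\ref{lem:csp} with $a=2$. If $T_2$ contains
$\rho_1$ and $\rho_2$, the equations $Q(-1,t_S)=0$ and $Q(1,t_S)=0$ say that both
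$1$ and $-1$ occur in $t_S$. This encodes \textsc{Split}. Otherwise, we may
assume by symmetry that $T_2$ does not contain $\rho_1$. The equations
$Q(1,t_i)=1$ say that $t_i\in\{0,1\}$, and then $Q(-1,t_S)=0$ says that
$\sum_{i\in S}t_i=1$. This is \textsc{Exact}.

\emph{Case 3: $\omega$ is nonempty, has finitely many runs, and is not a single
infinite run.} By symmetry, we may assume that its last run is a finite run of
$\rho_4$ or an infinite run of $\rho_5$. In both cases $\omega$ contains
$\rho_4$. Call $\lambda$ \emph{good} if $\omega(\lambda)$ is nonempty and has a
positive term at its largest level. By Lemma~\ref{lem:rule} (ii), $Q(\lambda)>0$
implies that $\lambda$ is good.

Good sequences exist. To build one, choose the signs of terms of strictly
decreasing absolute value one at a time, while reading $\omega$. As long as the
unread part contains $\rho_4$, look at its first run. If this run is finite,
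choose the sign which it deletes; this uses up one letter. If it is infinite,
another run follows, and we choose the opposite sign; this uses up the whole run
and the next letter. After finitely many steps no $\rho_4$ is left, and we end
with a positive term.

Let $\lambda_0$ be a good sequence with the least possible number $p$ of levels,
and rename its levels $1,\ldots,p$. We have $p\geq2$, since $\omega$ contains
$\rho_4$. The action of $\omega$ on a level depends neither on the lower levels
nor on multiplicities. By minimality, $\omega$ therefore deletes the levels
$p,\ldots,2$ of $\lambda_0$ entirely, and no $\rho_4$ is read afterwards. For
$j\geq2$, let $d_j\in\{j,-j\}$ be the value deleted last at level $j$. If only
terms $d_j$ are kept at that level, the level still disappears at the same letter
of $\omega$. Put $\beta:=(d_p,\ldots,d_3)$, which is empty if $p=2$. Then
\[
Q(\beta,d_2,\ldots,d_2,1,\ldots,1)=1
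\]
for any positive numbers of terms $d_2$ and $1$.

We use Lemma~\ref{lem:csp} with $a=p+1$ and the equations $Q(\beta,t_S)=1$. A
solution of \textsc{Split} gives a solution with $t_i\in\{1,d_2\}$. Conversely,
if the equations hold, each $(\beta,t_S)$ is good, so it has all the levels
$1,\ldots,p$. Then $t_S$ has terms of absolute values 1 and 2, and we solve
\textsc{Split} by giving the value 1 to exactly those $i$ with $|t_i|=1$.

\emph{Case 4: none of the above.} Then $T_1$ contains $\rho_1$ or $\rho_2$, and
$\omega$ is a single infinite run or has infinitely many runs. By
Section~\ref{sec:rules}, $R=R_{\varepsilon,\eta}$. If $R$ is not one of the seven
rules, we may assume by symmetry that $R=R_{-1,1}$.

Put $g(\bot)=0$, and take atoms $u,w$ with $g(u)=-2$ and $g(w)=3$. For each $i$,
let $v_i$ cover $u$, with $g(v_i)=-2$. For each $S$, add three elements:
\begin{itemize}
\item $x_S$, covering the $v_i$, $i\in S$, with $g(x_S)=-2$;
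\item $z_S$, covering $x_S$ and $w$, with $g(z_S)=2$;
\item $z'_S$, covering $w$ and the $v_i$, $i\in S$, with $g(z'_S)=1$.
\end{itemize}
A solution has $f(u)=-2$, $f(w)=3$, $-2\leq f(v_i)\leq1$ and $|f(x_S)|\leq2$,
hence $f(z_S)=f(z'_S)=-3$. The equation at $z_S$ forces $f(x_S)=2$. The equation
at $x_S$ then requires a second term $-2$, so $f(v_i)=-2$ for some $i\in S$. The
equation at $z'_S$ requires $f(v_i)=1$ for some $i\in S$. So the answer to
\textsc{Split} is yes. Conversely, given a solution of \textsc{Split}, put
$f(v_i)=-2$ or $1$ according to the value of $i$. With the forced values above at
all other points, every equation holds.
\qed
\end{pf}

\end{document}
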